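\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
 {\renewcommand\theinnercustomthm{#1}\innercustomthm}
 {\endinnercustomthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathrm{Dir}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Corr}{Corr}

\title{Quota Violations in Divisor Methods for $n$ States:\\ Exact Probabilities, Asymptotics, and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisor method that apportions $M$ seats among $n$ states may miss a state's proportional share by a full seat or more. Wunder and Cutrone classified these quota violations and computed their probability for three states. We extend their classification to every $n$ for the five classical methods. We also extend their probability formula to every $n$, every population density, and every divisor function with $s\le d(s)\le s+1$.

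Our main theorem determines the probability up to a factor $1+o(1)$ whenever $n\to\infty$ and $M/n\to\infty$, at any relative rates. It holds for symmetric Dirichlet population shares and a class of methods containing those of Webster, Huntington-Hill, and Dean. For uniform shares, these three methods have sharp thresholds for satisfying quota at $\frac1{12}n\log n$, $\frac14 n\log n\log\log n$, and $\frac12 n\log n\log\log n$ seats. Finally, for fixed $n$ and any population density, Webster's method minimizes the long-run average over $M$ of the violation probability among all the divisor methods above. For uniform shares this minimum is asymptotic to $3^{-5/6}n^{2/3}\exp(-\frac32(3n)^{1/3})$.
\end{abstract}

\section{Introduction}
Seats in a legislature come in whole numbers, while proportional shares usually do not. A divisor method scales all populations by a common factor and rounds the results, choosing the factor so that the house is exactly filled. Such methods are free of the classical apportionment paradoxes. The price, identified by Balinski and Young (2001), is that a state sometimes receives neither the floor nor the ceiling of its share.

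How often is this price paid? Wunder and Cutrone (2025) answered the question for three states under the Adams, Dean, Huntington-Hill, and Jefferson methods. They showed that the violating populations form a union of triangles and integrated over these triangles. They left open the case of more states and of general divisor methods, as well as the behavior when the numbers of seats and states grow. We address these questions here. In particular, we find how many seats are needed to make a violation unlikely, how unlikely it then becomes, and which divisor method does best in large houses.

The closest work on more than three states is that of Janson (2014). For the stationary methods $d(s)=s+\beta$, with $n$ fixed and $M\to\infty$, he found the joint limit law of the deviations from quota. He used it to compute violation probabilities for individual states, and for Jefferson's method with three states. Heinrich, Pukelsheim, and Schwingenschl\"ogl (2004, 2005) studied the Sainte-Lagu\"e divergence of stationary methods, letting first $M$ and then $n$ tend to infinity. Limits taken in that order cannot detect our thresholds, and do not distinguish Webster's method from those of Dean and Huntington-Hill. Drton and Schwingenschl\"ogl (2004) computed the volume of the set of populations that receive a given apportionment. Wunder and Cutrone (2026) found three-state probabilities for violations caused by a guaranteed first seat, and outlined an $n$-state version of their stabilization theorem. Balinski and Young (2001) observed in simulations that Webster's method violates quota least often among the classical methods; Theorem \ref{optimal} proves a form of this observation.

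Two devices come from this literature. We single out the state at the margin of receiving a seat, as Janson does. We also use a multiplier that fills the house in expectation, in the spirit of Happacher and Pukelsheim (1996).

\section{Preliminary Notation and Definitions}
Let $p=(p_1,\dots,p_n)$ be the population shares, so $p_i>0$ and $\sum p_i=1$. The \emph{standard quotas} are $q_i=Mp_i$. For a nonnegative vector $x\in\R^n$ write $|x|=\sum x_i$.

\begin{definition} (Divisor Method)
A \emph{divisor function} is a strictly increasing function $d$ on $\mathbb Z_{\ge0}$ with $s\le d(s)\le s+1$. Its method lists the numbers $d(s)/q_i$, for $s\ge0$ and $1\le i\le n$, in increasing order. State $i$ receives $a_i$ seats, where $a_i$ is the number of its entries among the first $M$.
\end{definition}

Put $d(-1)=0$. The \emph{rounding} and the \emph{residual} of $x\geq 0$ are
\[ r(x)=\#\{s\ge0: d(s)<x\},\qquad v(x)=x-r(x). \]
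For $x>0$ we have $r(x)=k$ exactly when $d(k-1)<x\le d(k)$. Always $|v(x)|\le1$.

\begin{definition}
A divisor function has \emph{offset} $\beta$ if $d(s)-s\to\beta$. It is \emph{centered} if $d(s)=s+\frac12+O(1/s)$, $d(0)<1$, and $s<d(s)<s+1$ for all $s\ge1$.
\end{definition}

The five classical methods are as follows.
\begin{center}
\begin{tabular}{|l|l|c|c|}\hline
Name & $d(s)$ & Offset & Centered\\ \hline
Adams & $s$ & $0$ & no\\
Dean & $2s(s+1)/(2s+1)$ & $1/2$ & yes\\
Huntington-Hill & $\sqrt{s(s+1)}$ & $1/2$ & yes\\
Webster & $s+1/2$ & $1/2$ & yes\\
Jefferson & $s+1$ & $1$ & no\\ \hline
\end{tabular}
\end{center}

State $i$ has a \emph{lower quota violation} if $a_i<\lfloor q_i\rfloor$ and an \emph{upper quota violation} if $a_i>\lceil q_i\rceil$. One of these occurs exactly when $|a_i-q_i|\ge1$. Let $V$ be the number of violating states. For random $p$, put
\[ P_d(n,M)=\PP(V>0). \]

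For $\alpha>0$ let $Z$ have the gamma density $\gamma(z)=z^{\alpha-1}e^{-z}/\Gamma(\alpha)$. We write $p\sim\Dir(\alpha)$ if $p_i=Z_i/\sum_jZ_j$ for independent copies $Z_i$ of $Z$. The case $\alpha=1$ is the uniform distribution on the simplex. The function
\[ m(t)=\E\,r(tZ)=\sum_{s\ge0}\PP(tZ>d(s)) \]
is continuous and increases strictly from $m(0+)\le1$ to $\infty$.

\begin{definition}\label{params}
Let $\lambda=M/n>1$, let $t$ solve $m(t)=\lambda$, and let $X=tZ$. Put
\[ b=\E\,v(X)=\alpha t-\lambda,\qquad \sigma^2=\alpha t^2\big(\Corr(X,r(X))^{-2}-1\big). \]
With $\psi(y)=|y|\,\gamma\big(\frac1{2|y|}\big)$ and $\psi(0)=0$, define
\[ \Lambda=n\,\E\,\psi(Y/\alpha),\qquad\text{where $Y$ is normal with mean $b$ and variance $\sigma^2/n$.} \]
\end{definition}

\section{Results}
Section \ref{sec:exact} gives the $n$-state classification (Theorem \ref{class}), criteria test (Theorem \ref{test}), and exact probability (Theorem \ref{exact}). These are elementary. The principal results are the next three.

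\begin{customthm}{\ref{main}} (Probability of a Quota Violation for Many States)
Fix a centered $d$ and $\alpha>0$, and let $p\sim\Dir(\alpha)$. If $n\to\infty$ and $M/n\to\infty$, then
\[ P_d(n,M)=(1+o(1))\,(1-e^{-\Lambda}). \]
If also $\Lambda\to\Lambda_0<\infty$, then $V$ converges in law to a Poisson variable with mean $\Lambda_0$.
\end{customthm}

The error is relative, so the formula remains informative when the probability is very small.

\begin{customthm}{\ref{thresholds}} (Sharp Thresholds)
Let $p$ be uniform, let $n\to\infty$, and let $M=M(n)\ge n$.
\begin{enumerate}
\item[(a)] For the Adams and Jefferson methods, $P_d(n,M)\to1$.
\item[(b)] For Webster's method, if $12M/n-\log n+\log\log n\to c\in[-\infty,\infty]$, then $P_d(n,M)\to1-\exp(-\frac12e^{-c})$.
\item[(c)] Let $c_d=\frac14$ for Huntington-Hill and $c_d=\frac12$ for Dean. Then $P_d(n,M)\to1$ if $M/(n\log n\log\log n)$ has upper limit less than $c_d$, and $P_d(n,M)\to0$ if it has lower limit greater than $c_d$.
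\item[(d)] For every centered $d$, if $M/(n^{5/3}\log n)\to\infty$, then
\[ P_d(n,M)\sim 3^{-5/6}\,n^{2/3}\exp\big(-\tfrac32(3n)^{1/3}\big). \]
\end{enumerate}
\end{customthm}

\begin{customthm}{\ref{optimal}} (Least Long-Run Probability of a Quota Violation)
Fix $n\ge3$ and let $p$ have any density $f$.
\begin{enumerate}
\item[(a)] If $d$ has offset $\beta$, then $P_d(n,M)$ tends to a limit $w_n(\beta)$ as $M\to\infty$. This limit is a nondecreasing function of $|\beta-\frac12|$. If $f>0$ almost everywhere, its only minimum is at $\beta=\frac12$.
\item[(b)] For every divisor function $d$,
\[ \liminf_{H\to\infty}\frac1H\sum_{M=n}^{H}P_d(n,M)\ge w_n(\tfrac12). \]
Webster's method attains this bound.
\item[(c)] For $p\sim\Dir(\alpha)$ with $\alpha$ fixed, as $n\to\infty$,
\[ w_n(\tfrac12)\sim\frac{n\,z^{\alpha-2}e^{-3z/2}}{\sqrt3\,\Gamma(\alpha)},\qquad z=(3\alpha^2n)^{1/3}. \]
\end{enumerate}
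\end{customthm}

\section{Background Information}
\subsection{Assumptions}
Throughout, $M\ge n\ge3$, and the positive numbers $d(s)/q_i$ are distinct. The latter holds almost surely when $p$ has a density. On a hyperplane where the sum of the $n$ coordinates is fixed, volumes and densities refer to Lebesgue measure in any $n-1$ coordinates. Logarithms are natural.

\subsection{Introductory Lemmas and Definitions}
Let $\tau>0$ be entry number $M+1$ in the ordered list of the $d(s)/q_i$, and let $J$ be the state to which it belongs. The \emph{modified quotas} $x_i=\tau q_i$ satisfy
\[ a_i=r(x_i)\quad\text{for all }i,\qquad x_J=d(a_J). \]
Put $S=\sum_i v(x_i)=|x|-M$. Since $q_i=Mx_i/|x|$,
\begin{equation}\label{excess}
a_i-q_i=Sp_i-v(x_i)=\frac{S}{M+S}\,x_i-v(x_i).
\end{equation}
For $a\in\mathbb Z_{\ge0}^n$ with $|a|=M$, let $\Omega_a^j$ be the face $x_j=d(a_j)$ of the box $\prod_i(d(a_i-1),d(a_i)]$.

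\begin{lemma}\label{face}
Let $p$ have density $f$. Restricted to the event that the apportionment is $a$ and $J=j$, the law of $x$ has density $d(a_j)f(x/|x|)\,|x|^{-n}$ on $\Omega_a^j$, in the coordinates $(x_i)_{i\ne j}$.
\end{lemma}
\begin{proof}
On this event $x\in\Omega_a^j$. Conversely, let $x\in\Omega_a^j$ and $p=x/|x|$. Exactly $M$ entries $d(s)/q_i$ are smaller than $|x|/M$, of which $a_i$ belong to state $i$, and $d(a_j)/q_j=|x|/M$. Apart from ties, $x\mapsto x/|x|$ is therefore a bijection from $\Omega_a^j$ to the event. Its Jacobian is
\[ |x|^{1-n}\det(\delta_{ik}-p_i)_{i,k\ne j}=|x|^{1-n}p_j=d(a_j)|x|^{-n}.\qedhere \]
\end{proof}

We use two classical inequalities, in the following special cases.

\begin{theorem}\label{anderson} (Anderson 1955)
If $K_1,K_2\subset\R^k$ are bounded convex sets symmetric about the origin and $z\in\R^k$, then $\vol(K_1\cap(K_2+sz))$ is a nonincreasing function of $|s|$.
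\end{theorem}

\begin{theorem}\label{hoeffding} (Hoeffding 1963)
If $W$ is a sum of $N$ independent variables with values in $[-1,1]$, then $\PP(|W-\E W|\ge u)\le2e^{-u^2/(2N)}$ for $u\ge0$.
\end{theorem}

\section{Structure and Probability of Quota Violations for $n$ States}\label{sec:exact}
\subsection{Characterization of Quota Violations}

\begin{theorem}\label{class} (Classification of Quota Violations)
Suppose $d(s)/(s+1)$ is nondecreasing for $s\ge0$ and $d(s)/s$ is nonincreasing for $s\ge1$, as holds for the five classical methods. Suppose $V>0$, and let $D$ be the sum of the distances from $a_i$ to $\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$. Then one of the following holds.
\begin{enumerate}
\item All violations are lower, and at least $D+1$ states have $a_j=\lceil q_j\rceil>q_j$.
\item All violations are upper, and at least $D+1$ states have $a_j=\lfloor q_j\rfloor<q_j$.
\end{enumerate}
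In either case, each such state $j$ is smaller than every violating state, and $V+D\le n-1$.
\end{theorem}
\begin{proof}
A lower violation at $i$ gives $\tau\le d(a_i)/(a_i+1)\le1$. An upper violation at $i$ gives $a_i\ge2$ and $\tau>d(a_i-1)/(a_i-1)\ge1$. This recovers the known fact that the two types cannot occur together.

Suppose the violations are lower. The numbers $a_j-q_j$ sum to zero, the violating states contribute at most $-D$, and each positive term is less than $1$. So more than $D$ terms are positive. If $a_j>q_j$ and $i$ violates quota, then
\[ \frac{d(a_j-1)}{a_j}<\tau\le\frac{d(a_i)}{a_i+1}. \]
Hence $a_j\le a_i$, and $q_j<a_j\le a_i<q_i$.

For upper violations the count is the same with signs reversed. Let $a_j<q_j$ and let $i$ violate quota. Either $a_j=0$, or $d(a_j)/a_j>\tau>d(a_i-1)/(a_i-1)$. In both cases $a_j<a_i$, so $q_j<q_i$ because $r$ is nondecreasing.
\end{proof}

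For $n=3$ this forces $V=D=1$, with the violation at the largest state. This is the classification of Wunder and Cutrone (2025).

\subsection{Quota Violation Criteria Test}
Although many configurations are possible, one inequality detects each type of violation. Put $T(u)=\sum_jr(uq_j)$.

\begin{theorem}\label{test} (Criteria Test)
For every divisor function, lower and upper violations occur, respectively, if and only if
\[ T\Big(\max_{i:\,q_i\ge1}\frac{d(\lfloor q_i\rfloor-1)}{q_i}\Big)\ge M,\qquad
T\Big(\min_i\frac{d(\lceil q_i\rceil)}{q_i}\Big)<M. \]
\end{theorem}
\begin{proof}
Since $T(u)$ counts the entries smaller than $u$, an entry $u$ wins a seat exactly when $T(u)<M$. State $i$ has a lower violation when its entry $d(\lfloor q_i\rfloor-1)/q_i$ loses. It has an upper violation when its entry $d(\lceil q_i\rceil)/q_i$ wins. Finally, $T$ is nondecreasing.
\end{proof}

\subsection{Probability Formula for Quota Violations}
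Summing Lemma \ref{face} over $a$ and $j$ gives the following.

\begin{theorem}\label{exact} (Probability of a Quota Violation)
For every divisor function and every density $f$ of $p$,
\[ 1-P_d(n,M)=\sum_{|a|=M}\sum_{j=1}^n d(a_j)\int_{\Omega_a^j}\mathbf 1\Big\{\max_i\Big|a_i-\frac{Mx_i}{|x|}\Big|<1\Big\}\frac{f(x/|x|)}{|x|^n}\,dx. \]
\end{theorem}

For uniform shares, only integrals of piecewise polynomials in one variable are needed.

\begin{corollary}\label{uniform}
Let $p$ be uniform. Put $l_k(u)=\max\{ud(k-1),k-1\}$ and $h_k(u)=(\min\{ud(k),k+1\}-l_k(u))_+$. Then $1-P_d(n,M)$ equals
\[ \frac{n(n-1)}{M^{n-1}}\sum_{|a|=M}d(a_n)\sum_{I\subseteq\{1,\dots,n-1\}}(-1)^{\#I}\int\Big(M-ud(a_n)-\sum_{i<n}l_{a_i}(u)-\sum_{i\in I}h_{a_i}(u)\Big)_+^{n-2}du, \]
where the integral is over those $u>0$ with $|ud(a_n)-a_n|<1$.
\end{corollary}
\begin{proof}
By symmetry we may require $J=n$ and multiply by $n$. Put $u=1/\tau$. The apportionment is $a$, with $J=n$ and no violation, when $q_n=ud(a_n)$, $|q_n-a_n|<1$, and each other $q_i$ lies in the interval with left endpoint $l_{a_i}(u)$ and length $h_{a_i}(u)$. In the coordinates $u,q_1,\dots,q_{n-2}$ the density is $(n-1)!\,M^{1-n}d(a_n)$. Integrating out the $q_i$ gives the convolution of $n-1$ interval indicators at $M-ud(a_n)$. Write each indicator as a difference of two translates of $\mathbf 1_{(0,\infty)}$. The formula follows because the $(n-1)$-fold convolution of $\mathbf 1_{(0,\infty)}$ is $y_+^{n-2}/(n-2)!$.
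\end{proof}

\section{Probability of Quota Violations as the Number of States Grows}
In this section $p\sim\Dir(\alpha)$, and $\alpha$ and $d$ are fixed. Unless stated otherwise, $d$ has offset $\beta$, $n\to\infty$, and $\lambda\to\infty$. Hence $t\to\infty$. No relation between $n$ and $t$ is assumed. Positive constants $c,C$ in estimates do not depend on $n$ or $t$.

\subsection{Motivating Example}
The following heuristic is not used in the proofs. Under Webster's method with uniform shares, the rounding loses about $1/(24\lambda)$ seats per state on average, because the population density decreases. The multiplier returns the lost seats in proportion to population. The largest state has about $\log n$ times the average population, so it gains about $(\log n)/(24\lambda)$ seats. Its own rounding can add half a seat. Violations should therefore appear when $\lambda<\frac1{12}\log n$. For much larger $\lambda$, a violation needs both an unusually large state and an unusually large $|S|$. The cheapest combination is a state of order $n^{1/3}$ times the average and $|S|$ of order $n^{2/3}$. We thus need the joint law of these quantities far into their tails.

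\subsection{The Joint Law of the Modified Quotas}
Let $U$ be uniform on $(-\frac12,\frac12)$ and independent of $Z$. As $t\to\infty$, the fractional part of $tZ$ becomes uniform and independent of $Z$, since $Z$ has a density. Because $d(s)-s\to\beta$,
\begin{equation}\label{roulette}
(Z,v(tZ))\to(Z,\beta-\tfrac12+U)\quad\text{in law.}
\end{equation}
So $b\to\beta-\frac12$, and the mean-zero vector
\[ \xi=\big((r(X)-\lambda)/t,\ v(X)-b\big) \]
tends in law to $(Z-\alpha,U)$. As $\|\xi\|\le Z+C$, all moments converge. In particular the covariance matrix $G$ of $\xi$ tends to $\operatorname{diag}(\alpha,\frac1{12})$. The covariance matrices of $(r(X),v(X))$ and $(r(X),X)$ have equal determinants, so $1/(G^{-1})_{22}=\alpha t^2(1-\Corr(X,r(X))^2)$. Therefore
\begin{equation}\label{sigma}
\frac1{\sigma^2}=(G^{-1})_{22}-\frac1{\alpha t^2}\longrightarrow12.
\end{equation}

Let $X_1,X_2,\dots$ be independent copies of $X$, with density $\gamma_t(x)=\gamma(x/t)/t$. Let $g_N(k,s)$ be the density of $\sum_{i\le N}(r(X_i),v(X_i))$ on $\mathbb Z\times\R$. The next lemma uses the standard Cram\'er tilting argument. We give the proof because the law of the summands varies with $t$.

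\begin{lemma}\label{local}
Write $y=(y_1,y_2)=N^{-1}((k-N\lambda)/t,\ s-Nb)$, and let $N,t\to\infty$.
\begin{enumerate}
\item[(a)] For all $k$ and almost all $s$, $\ t\,g_N(k,s)\le C\exp(-Ny_2^2/3)$.
\item[(b)] For fixed $K$, uniformly in $|y_1|\le KN^{-2/3}$ and $|y_2|\le KN^{-1/3}$,
\[ t\,g_N(k,s)\sim\frac{\sqrt{12/\alpha}}{2\pi N}\exp\big(-\tfrac12N(G^{-1})_{22}\,y_2^2\big). \]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=\lceil1/\alpha\rceil$. The value $g_h(k,s)$ is at most the density of $X_1+\dots+X_h$ at $k+s$. This is a gamma density with shape $h\alpha\ge1$ and scale $t$, so
\begin{equation}\label{bounded}
t\,g_h(k,s)\le Ce^{-(k+s)/(2t)}\,\mathbf 1\{k+s>0,\ |s|\le h\}.
\end{equation}
Convolving gives $t\,g_N(k,s)\le C\,\PP(|\sum_{i\le N-h}v(X_i)-s|\le h)$. On this event the sum differs from its mean by at least $N|y_2|-2h$. Theorem \ref{hoeffding} now gives (a).

For (b), put $L(\theta)=\log\E e^{\theta\cdot\xi}$. Since $\|\xi\|\le Z+C$, the function $L$ and each of its derivatives converge uniformly on $\|\theta\|\le\frac12$ to those for $(Z-\alpha,U)$. By the inverse function theorem, $\nabla L(\theta)=y$ has a solution $\theta=G^{-1}y+O(\|y\|^2)$. As $(G^{-1})_{12}\to0$, we have $\theta_1=o(N^{-1/3})$ and $\theta_2=O(N^{-1/3})$. Also $\E\xi_2^3\to\E U^3=0$. Hence $N\,\E(\theta\cdot\xi)^3\to0$, and Taylor's theorem gives
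\begin{align*}
N(\theta\cdot y-L(\theta))&=\tfrac12N\,y^{\mathsf T}G^{-1}y-\tfrac16N\,\E(\theta\cdot\xi)^3+O(N\|y\|^4)\\
&=\tfrac12N(G^{-1})_{22}\,y_2^2+o(1).
\end{align*}

Tilt the law of each summand by $e^{\theta\cdot\xi-L(\theta)}$, and call the resulting densities $\tilde g_N$. Then $g_N(k,s)=e^{-N(\theta\cdot y-L(\theta))}\tilde g_N(k,s)$. Under the tilt, $\xi$ has mean $y$, bounded third moments, and covariance tending to $\operatorname{diag}(\alpha,\frac1{12})$. Let $\varphi$ be the tilted characteristic function of $\xi-y$, considered on the strip $|u_1|\le\pi t$.

By \eqref{bounded}, $t\,\tilde g_h\le C$. Plancherel's identity on $\mathbb Z\times\R$ then gives $\int|\varphi|^{2h}\le C$ over the strip. Next, $\tilde g_1\ge c/t$ on
\[ \{\lceil t\rceil,\dots,2\lceil t\rceil-1\}\times[\beta-\tfrac34,\beta-\tfrac14]. \]
So the tilted law is a mixture in which the uniform law on this set has weight bounded below. The characteristic function of that component has modulus
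\[ \left|\frac{\sin(\lceil t\rceil u_1/(2t))}{\lceil t\rceil\sin(u_1/(2t))}\cdot\frac{\sin(u_2/4)}{u_2/4}\right|. \]
It follows that $|\varphi(u)|\le1-c\min\{1,\|u\|^2\}$ on the strip. Fourier inversion gives
\[ t\,\tilde g_N(k,s)=\frac1{(2\pi)^2}\int_{|u_1|\le\pi t}\varphi(u)^N\,du. \]
The range $\|u\|>1$ contributes $O((1-c)^{N-2h})$. On the rest, substitute $u=u'/\sqrt N$. The integrand is dominated by $e^{-c\|u'\|^2}$ and tends to $\exp(-\alpha u_1'^2/2-u_2'^2/24)$. Thus $t\,\tilde g_N(k,s)\sim\sqrt{12/\alpha}/(2\pi N)$, which proves (b).
\end{proof}

Put $Y=S/n$ and $\delta=Y-b$. We compare the true law of $(x_J,x_1,\dots,x_\ell,Y)$ with a law $\PP^*$ under which these variables are independent. Under $\PP^*$, each of $x_1,\dots,x_\ell$ has density $\gamma_t$, and $Y$ is normal as in Definition \ref{params}. The variable $x_J$ takes each positive value $d(k)$ with probability proportional to $d(k)\gamma_t(d(k))$.

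\begin{lemma}\label{decouple} (Asymptotic Independence)
Fix $\ell\ge0$ and $A>0$. Uniformly over events $E$ determined by $(x_J,x_1,\dots,x_\ell,Y)$,
\[ \PP(E\mid J=n)=(1+o(1))\,\PP^*(E)+O(e^{-An^{1/3}}). \]
\end{lemma}
\begin{proof}
Insert the Dirichlet density in Lemma \ref{face} and use $\PP(J=n)=1/n$. Given $J=n$, the vector $(x_J,x_1,\dots,x_\ell,S)$ has density
\begin{equation}\label{joint}
W\cdot x_J\gamma_t(x_J)\prod_{i\le\ell}\gamma_t(x_i)\cdot g_N(k,s),\qquad W=n\,\Gamma(n\alpha)\,(|x|/t)^{-n\alpha}e^{|x|/t},
\end{equation}
with counting measure in the first coordinate. Here $N=n-\ell-1$ and
\[ k=M-r(x_J)-\sum_{i\le\ell}r(x_i),\qquad s=S-v(x_J)-\sum_{i\le\ell}v(x_i). \]
We have $|x|=M+S=n(\alpha t+\delta)$, and $|\delta|\le2$ under the true law. Stirling's formula and a Riemann sum give
\begin{equation}\label{stirling}
W=(1+o(1))\sqrt{\frac{2\pi n}\alpha}\exp\Big(\frac{n\delta^2}{2\alpha t^2}+O\Big(\frac{n|\delta|^3}{t^3}\Big)\Big),\qquad \sum_{j:\,d(j)>0}d(j)\gamma_t(d(j))\sim\alpha t.
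\end{equation}

Fix $K\geq1$ and consider the region
\[ x_J,x_1,\dots,x_\ell\le Ktn^{1/3},\qquad|\delta|\le Kn^{-1/3}. \]
There $k-N\lambda=O(tn^{1/3})$ and $s-Nb=n\delta+O(1)$, so Lemma \ref{local}(b) applies. By \eqref{sigma} and \eqref{stirling},
\[ \alpha t\,W g_N(k,s)\sim\frac1{\sqrt{2\pi n\sigma^2}}\exp\Big(-\frac{n\delta^2}{2\sigma^2}\Big). \]
The right side is the density of $S=nY$ under $\PP^*$. So the ratio of \eqref{joint} to the $\PP^*$ density tends to $1$ uniformly on the region.

It remains to bound the complement. Its $\PP^*$ probability is $O(e^{-Kn^{1/3}/2})$. Under the true law, $x_i=|x|Z_i/\sum_jZ_j\le4tZ_i$ unless $\sum_jZ_j<n\alpha/2$. Chernoff's bound therefore gives
\[ \PP\big(\max_ix_i>Ktn^{1/3}\big)\le2^\alpha ne^{-Kn^{1/3}/8}+e^{-cn}. \]
By symmetry, conditioning on $J=n$ does not change this probability. Finally, take $\ell=0$ in \eqref{joint} and sum over $x_J$. Lemma \ref{local}(a) and \eqref{stirling} bound the density of $S$ by $C\sqrt n\,e^{-n\delta^2/4}$. Hence $|\delta|>Kn^{-1/3}$ has probability $O(n^{3/2}e^{-K^2n^{1/3}/4})$. Choosing $K$ large in terms of $A$ finishes the proof.
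\end{proof}

\subsection{Violations at Individual States}
Put
\[ \eta=\frac{tS}{M+S}=\frac{Y}{\alpha+\delta/t}. \]
By \eqref{excess}, state $i$ violates quota exactly when $|\eta x_i/t-v(x_i)|\ge1$. This already settles the methods whose offset is not $\frac12$.

\begin{theorem}\label{biased}
Let $d$ have offset $\beta\ne\frac12$ and let $p\sim\Dir(\alpha)$. If $n\to\infty$ and $M/n\to\infty$, then in probability
\[ V/n\to\PP\big(|(\beta-\tfrac12)(Z/\alpha-1)-U|\ge1\big)>0. \]
For the Adams and Jefferson methods with $\alpha=1$, the limit is $(e^{-2}-e^{-4})/2\approx0.0585$.
\end{theorem}
\begin{proof}
Under $\PP^*$, $\eta\to(\beta-\frac12)/\alpha$ in probability. Apply \eqref{roulette} and Lemma \ref{decouple} with $\ell=1,2$. Given $J=n$, the probability that state $1$ violates quota tends to the stated limit, and the probability that states $1$ and $2$ both do tends to its square. Symmetry and Chebyshev's inequality give the convergence. The limit is positive because $Z$ is unbounded. In the special case it equals $\PP(Z\ge3+2U)=(e^{-2}-e^{-4})/2$.
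\end{proof}

For centered methods violations are rare, and a relative estimate is needed. For a given value of $\eta$, let $\rho(\eta)$ and $\rho_J(\eta)$ be the $\PP^*$ probabilities that $x_1$ and $x_J$, respectively, satisfy $|\eta x/t-v(x)|\ge1$.

\begin{lemma}\label{single}
Let $d$ be centered. As $t\to\infty$ and $\eta\to0$ with $\eta\ne0$, at any relative rates,
\[ \rho(\eta)\sim\psi(\eta),\qquad\rho_J(\eta)=O(\psi(\eta)/\eta^2). \]
\end{lemma}
\begin{proof}
Put $\varepsilon=\eta/t$, $z_0=1/(2|\eta|)$, and $k_0=tz_0=1/(2|\varepsilon|)$. Let $x$ lie in the cell $(d(k-1),d(k)]$. The condition $|k-(1-\varepsilon)x|\ge1$ for a violation is equivalent to
\[ x\le\frac{k-1}{1-\varepsilon}\quad\text{if }\varepsilon>0,\qquad\qquad x\ge\frac{k+1}{1-\varepsilon}\quad\text{if }\varepsilon<0. \]
As $d$ is centered, $d(k-1)\ge k-1+c$ for $k\ge2$, and $d(k)\le k+1-c$ for $k\ge0$. A violation thus forces $k\ge c'/|\varepsilon|$ for some constant $c'>0$. For such $k$ the endpoints of the cell are $k\pm\frac12+O(|\varepsilon|)$. So a violation requires $k\ge k_0-O(1)$, and the violating part of the cell has length
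\[ \min\Big\{\frac{|\varepsilon|}{1-\varepsilon}\,(k-k_0+O(1))_+,\ 1+O(|\varepsilon|)\Big\}. \]
Write $u=(k-k_0)/t$. Uniformly on these cells,
\[ \gamma_t(x)\sim t^{-1}\gamma(z_0)(1+u/z_0)^{\alpha-1}e^{-u}. \]
Multiply by the length, sum over $k$, and divide by $|\eta|\gamma(z_0)=\psi(\eta)$. The result is a Riemann sum in $u$ with mesh $1/t$, whose integrand is $O(e^{-u/2})$. Since $z_0\to\infty$, it tends to $\int_0^\infty ue^{-u}\,du=1$. Similarly,
\[ \rho_J(\eta)\le\PP^*(x_J\ge k_0-O(1))=O(z_0\gamma(z_0))=O(\psi(\eta)/\eta^2).\qedhere \]
\end{proof}

Let $V'$ count the violating states other than $J$, and write $(V')_\ell=V'(V'-1)\cdots(V'-\ell+1)$. Put $R=n\psi(Y/\alpha)$, so that $\Lambda=\E^*R$. Note that $\psi(y)$ increases with $|y|$ near $0$ and is $O(1+y^2)$ on $\R$.

\begin{lemma}\label{moments}
Let $d$ be centered. Then $\Lambda\ge n\,e^{-C_0n^{1/3}}$ for a constant $C_0$. For each fixed $\ell\ge1$,
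\[ \E(V')_\ell\sim\E^*R^\ell,\qquad\PP(J\text{ violates quota})=O(n^{-1/3}\Lambda). \]
\end{lemma}
\begin{proof}
Here $b\to0$. With $\PP^*$ probability at least $e^{-Cn^{1/3}}$, we have $b\delta\ge0$ and $n^{-1/3}\le|\delta|\le2n^{-1/3}$. On this event $n^{-1/3}\le|Y|=o(1)$, which gives the bound on $\Lambda$. By Jensen's inequality, $\E^*\psi(Y/\alpha)^\ell\ge e^{-\ell C_0n^{1/3}}$. We may therefore neglect errors $O(e^{-An^{1/3}})$ in this expectation, where $A=\ell C_0+1$.

By symmetry, $\E(V')_\ell$ is $(n-1)_\ell$ times the probability, given $J=n$, that states $1,\dots,\ell$ violate quota. By Lemma \ref{decouple}, this probability is $(1+o(1))\E^*\rho(\eta)^\ell$ up to a negligible error. Likewise the probability that $J$ violates quota is $(1+o(1))\E^*\rho_J(\eta)$ up to a negligible error.

Take $K$ large. The range $|\delta|>Kn^{-1/3}$ is negligible in these two expectations and in $\E^*\psi(Y/\alpha)^\ell$. Outside that range $\eta\to0$ and $\eta\sim Y/\alpha$ uniformly, so Lemma \ref{single} applies. If also $|Y|<n^{-1/3}/K$, all three integrands are $O(e^{-\alpha Kn^{1/3}/3})$, which is negligible. In the remaining range,
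\[ \frac1{2|\eta|}-\frac\alpha{2|Y|}=\frac\delta{2t|Y|}=O(K^2/t)\to0. \]
There $\psi(\eta)\sim\psi(Y/\alpha)$ and $\eta^{-2}=O(n^{2/3})$. Both claims follow.
\end{proof}

\subsection{Asymptotic Probability Formula}

\begin{theorem}\label{main} (Probability of a Quota Violation for Many States)
Fix a centered $d$ and $\alpha>0$, and let $p\sim\Dir(\alpha)$. If $n\to\infty$ and $M/n\to\infty$, then
\[ P_d(n,M)=(1+o(1))\,(1-e^{-\Lambda}). \]
If also $\Lambda\to\Lambda_0<\infty$, then $V$ converges in law to a Poisson variable with mean $\Lambda_0$.
\end{theorem}
\begin{proof}
Passing to subsequences, we may assume that $\Lambda$ converges in $[0,\infty]$ and that one of the following cases holds for all $n$.

\emph{Case 1: $|b|\ge\alpha/(10\log n)$.} For $|\delta|\le n^{-1/3}$ we have $|Y|^{-1}-|b|^{-1}=O(n^{-1/3}\log^2n)$, so $\psi(Y/\alpha)\sim\psi(b/\alpha)\ge n^{-6}$. The other values of $\delta$ contribute $O(e^{-cn^{1/3}})$ to each moment of $R$. Hence $\Lambda\sim n\psi(b/\alpha)$, and Lemma \ref{moments} gives $\E(V')_\ell\sim\Lambda^\ell$ for every $\ell$.

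\emph{Case 2: $|b|<\alpha/(10\log n)$.} For $|\delta|\le\alpha/(10\log n)$ we have $R\le n\psi(1/(5\log n))\le1/n$. The other values of $\delta$ contribute $O(e^{-cn/\log^2n})$ to the first two moments of $R$, and this is $o(\Lambda)$ by Lemma \ref{moments}. Hence $\Lambda\to0$ and $\E(V')_2=o(\Lambda)$.

In both cases $\E V'\sim\Lambda$. If $\Lambda\to0$, then
\[ \E V'-\tfrac12\E(V')_2\le\PP(V'>0)\le\E V' \]
gives $\PP(V'>0)\sim\Lambda$. If $\Lambda\to\Lambda_0\in(0,\infty)$, Case 1 holds, and the method of factorial moments gives the Poisson limit for $V'$. In these two situations $\PP(V\ne V')=o(\Lambda)$, so the conclusions pass to $V$. If $\Lambda\to\infty$, Case 1 gives $\operatorname{Var}V'=o(\Lambda^2)$, and $\PP(V>0)\to1$ by Chebyshev's inequality.
\end{proof}

\begin{corollary}\label{simple}
Under the hypotheses of Theorem \ref{main},
\[ P_d(n,M)=1-\exp(-n\psi(b/\alpha))+o(1). \]
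\end{corollary}
\begin{proof}
In Case 1, $\Lambda\sim n\psi(b/\alpha)$. In Case 2, both quantities tend to $0$.
\end{proof}

\begin{corollary}\label{plateau}
Suppose in addition that $b=o(n^{-2/3})$ and $\sigma^2=\frac1{12}+o(n^{-1/3})$. Then, with $z=(3\alpha^2n)^{1/3}$,
\[ P_d(n,M)\sim\frac{n\,z^{\alpha-2}e^{-3z/2}}{\sqrt3\,\Gamma(\alpha)}. \]
\end{corollary}
\begin{proof}
As in Lemma \ref{moments}, only $|Y|\le Kn^{-1/3}$ matters in $\Lambda$. On this range the density of $Y$ is asymptotic to the normal density with mean $0$ and variance $1/(12n)$. Substituting $|Y|=\alpha u/(2z)$ gives
\[ \Lambda\sim\frac{nz^{\alpha-2}}{\Gamma(\alpha)}\sqrt{\frac z{2\pi}}\int_0^\infty u^{2-\alpha}\exp\Big(-z\Big(\frac1u+\frac{u^2}2\Big)\Big)du. \]
The function $1/u+u^2/2$ has its minimum $\frac32$ at $u=1$, where its second derivative is $3$. By Laplace's method the integral is asymptotic to $e^{-3z/2}\sqrt{2\pi/(3z)}$.
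\end{proof}

\subsection{Thresholds for the Five Classical Methods}

\begin{theorem}\label{thresholds} (Sharp Thresholds)
Let $p$ be uniform, let $n\to\infty$, and let $M=M(n)\ge n$.
\begin{enumerate}
\item[(a)] For the Adams and Jefferson methods, $P_d(n,M)\to1$.
\item[(b)] For Webster's method, if $12M/n-\log n+\log\log n\to c\in[-\infty,\infty]$, then $P_d(n,M)\to1-\exp(-\frac12e^{-c})$.
\item[(c)] Let $c_d=\frac14$ for Huntington-Hill and $c_d=\frac12$ for Dean. Then $P_d(n,M)\to1$ if $M/(n\log n\log\log n)$ has upper limit less than $c_d$, and $P_d(n,M)\to0$ if it has lower limit greater than $c_d$.
\item[(d)] For every centered $d$, if $M/(n^{5/3}\log n)\to\infty$, then
\[ P_d(n,M)\sim 3^{-5/6}\,n^{2/3}\exp\big(-\tfrac32(3n)^{1/3}\big). \]
\end{enumerate}
\end{theorem}
\begin{proof}
Now $m(t)=\sum_se^{-d(s)/t}$ and $\psi(y)=|y|e^{-1/(2|y|)}$. For Webster's method, $m$ is
\[ m_W(t)=\frac1{2\sinh(1/(2t))}=t-\frac1{24t}+O(t^{-3}),\qquad t-\frac1{24t}\le m_W(t)<t. \]
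Passing to subsequences, we may assume that $\lambda\to\lambda_0\in[1,\infty]$.

Suppose first that $\lambda_0<\infty$. We must show that $P_d(n,M)\to1$ for all five methods. For Webster and Jefferson, $m(\lambda_0)\le m_W(\lambda_0)<\lambda_0$. The other three have $d(0)=0$ and $d(s)\le s+\frac12$, so
\[ m(\lambda_0)\ge m_W(\lambda_0)+1-e^{-1/(2\lambda_0)}\ge\lambda_0-\frac1{24\lambda_0}+\frac3{8\lambda_0}>\lambda_0. \]
For fixed $u>0$, the law of large numbers, the monotonicity of $r$, and the continuity of $m$ give $T(u)/n\to m(u\lambda_0)$ in probability. If $m(\lambda_0)<\lambda_0$, choose $u>1$ with $m(u\lambda_0)<\lambda_0$. With probability tending to $1$ we have $T(u)<M$, so $\tau\ge u$ and $a_i\ge uq_i-1$ for all $i$. If $m(\lambda_0)>\lambda_0$, we likewise get $a_i\le uq_i+1$ for a fixed $u<1$. Since $\max_iq_i\to\infty$ in probability, the largest state violates quota with probability tending to $1$.

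Now suppose $\lambda\to\infty$. Part (a) follows from Theorem \ref{biased}. For (b), we have $b=t-m_W(t)$ and $t=\lambda+b$, so $1/(2b)=12\lambda+o(1)$. Therefore
\[ n\psi(b)\sim\frac{ne^{-12\lambda}}{24\lambda}\to\tfrac12e^{-c}, \]
and Corollary \ref{simple} applies.

For (c), write $d(s)=s+\frac12-\kappa_s$. Both methods have $\kappa_s=c_d/(2s)+O(s^{-2})$, so
\[ m(t)-m_W(t)=\sum_{s\ge0}e^{-(s+1/2)/t}(e^{\kappa_s/t}-1)=\frac{c_d\log t+O(1)}{2t}. \]
Thus $|b|\sim c_d(\log\lambda)/(2\lambda)$, and
\[ \log(n\psi(b))=\log n-(1+o(1))\frac\lambda{c_d\log\lambda}. \]
Since $\lambda/\log\lambda$ is eventually increasing, this tends to $+\infty$ under the first hypothesis and to $-\infty$ under the second. Apply Corollary \ref{simple}.

For (d), Webster's residual $v_W$ is periodic, with mean $0$ and mean square $\frac1{12}$ over a period. Integration by parts shows that $\E v_W(X)$, $\E Zv_W(X)$, and $\E v_W(X)^2-\frac1{12}$ are $O(1/t)$. A centered $d$ has $v(x)=v_W(x)$ except between $d(s)$ and $s+\frac12$, on intervals of length $O(1/(s+1))$. Replacing $v_W$ by $v$ thus changes the three expectations by $O(t^{-1}\log t)$. It follows that $b$, $G_{12}$, and $G_{22}-\frac1{12}$ are $O(t^{-1}\log t)$. By \eqref{sigma}, so is $\sigma^2-\frac1{12}$. The hypothesis gives $t^{-1}\log t=o(n^{-2/3})$, so Corollary \ref{plateau} applies with $\alpha=1$.
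\end{proof}

\section{The Least Probability of Quota Violations in Large Houses}
We now fix $n$ and allow any density and any divisor function. The numbers $\beta_s=d(s)-s\in[0,1]$ need not converge.

\subsection{Geometry of the Quota Region}
Let $\Pi_p(y)=y-(\sum_iy_i)p$ be the projection along $p$ onto the hyperplane of vectors with sum zero. Let $Q$ be the part of this hyperplane where all $|y_i|<1$. By \eqref{excess}, quota holds exactly when the vector of residuals projects into $Q$. For a closed box $B\subseteq[-1,1]^n$, put
\[ F_p(B)=\vol(Q\cap\Pi_pB). \]
A line in direction $p$ that meets $B$ leaves it through one of the upper faces $B^1,\dots,B^n$. On $B^j$ the projection has Jacobian $p_j$. Hence
\begin{equation}\label{shadow}
F_p(B)=\sum_jp_j\int_{B^j}\mathbf 1_Q(\Pi_py)\,dy,\qquad\vol(\Pi_pB)=\sum_jp_j\vol(B^j).
\end{equation}
The residuals for the apportionment $a$ lie in $B_a=\prod_i[\beta_{a_i-1}-1,\beta_{a_i}]$. We compare this box with the unit cube $C_a=\prod_i[\beta_{a_i}-1,\beta_{a_i}]$.

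\begin{lemma}\label{cubes}
Let the density $f$ be continuous with compact support in the open simplex. Put $\Phi(a,B)=|a|^{1-n}f(a/|a|)F_{a/|a|}(B)$, taken to be zero when some $a_i=0$. There is a bounded sequence $c_M$ such that, as $M\to\infty$,
\[ 1-P_d(n,M)=\sum_{|a|=M}\Phi(a,B_a)+o(1)=\sum_{|a|=M}\Phi(a,C_a)+c_{M-1}-c_M+o(1). \]
\end{lemma}
\begin{proof}
Let $p$ range over a compact subset of the open simplex. Moving each coordinate of $p$ by at most $\epsilon$ can change $\mathbf 1_Q(\Pi_py)$ only if some $(\Pi_py)_i$ is within $n\epsilon$ of $\pm1$. On a face of a box, $(\Pi_py)_i$ is affine with partial derivatives $-p_i$ or $1-p_i$, which are bounded away from zero. The affected points of the face thus lie in a set of measure $O(\epsilon)$. By \eqref{shadow}, $F_p(B)$ is Lipschitz in $p$, uniformly in $B$.

In Theorem \ref{exact} write $x=a+y$. Then $x/|x|=a/M+O(1/M)$ and $d(a_j)|x|^{-n}=M^{1-n}(a_j/M+O(1/M))$. The indicator in that theorem is $\mathbf 1_Q(\Pi_{x/|x|}y)$. By the previous paragraph and \eqref{shadow}, the term for $a$ is $\Phi(a,B_a)+o(M^{1-n})$, uniformly in $a$. There are $O(M^{n-1})$ terms, so the first equality follows.

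For the second, we change one side at a time. Let $B_{a,i}$ take its first $i$ sides from $C_a$ and its other sides from $B_a$. Let $B_{a,i}^-$ be its part with $y_i\le0$. Cut any box $B$ containing the origin by the hyperplane $y_i=0$ into closed parts $B^-$ and $B^+$, with intersection $B^0$. By convexity, a line meets both parts exactly when it meets $B^0$. Therefore
\[ F_p(B)=F_p(B^-)+F_p(B^+)-F_p(B^0). \]
The boxes $B_{a,i-1}$ and $B_{a,i}$ have the same parts $B^+$ and $B^0$. The negative part of $B_{a,i-1}$ is $B_{a-e_i,i}^-$, where $e_i$ is the $i$th unit vector. So
\[ \Phi(a,B_{a,i-1})-\Phi(a,B_{a,i})=\Phi(a,B_{a-e_i,i}^-)-\Phi(a,B_{a,i}^-). \]
Also $\Phi(a,B)=\Phi(a-e_i,B)+o(M^{1-n})$ uniformly, by the continuity of $f$ and the Lipschitz bound. Summing over $a$ and $i$ gives the second equality, with
\[ c_M=\sum_{i=1}^n\sum_{|a|=M}\Phi(a,B_{a,i}^-)=O(1).\qedhere \]
\end{proof}

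\subsection{Optimality of Webster's Method}
Define
\[ w_n(\beta)=1-\int f(p)\,F_p([\beta-1,\beta]^n)\,dp. \]
For stationary methods, the convergence in part (a) below also follows from the limit laws in Janson (2014).

\begin{theorem}\label{optimal} (Least Long-Run Probability of a Quota Violation)
Fix $n\ge3$ and let $p$ have any density $f$.
\begin{enumerate}
\item[(a)] If $d$ has offset $\beta$, then $P_d(n,M)\to w_n(\beta)$ as $M\to\infty$. This limit is a nondecreasing function of $|\beta-\frac12|$. If $f>0$ almost everywhere, its only minimum is at $\beta=\frac12$.
\item[(b)] For every divisor function $d$,
\[ \liminf_{H\to\infty}\frac1H\sum_{M=n}^{H}P_d(n,M)\ge w_n(\tfrac12). \]
Webster's method attains this bound.
\item[(c)] For $p\sim\Dir(\alpha)$ with $\alpha$ fixed, as $n\to\infty$,
\[ w_n(\tfrac12)\sim\frac{n\,z^{\alpha-2}e^{-3z/2}}{\sqrt3\,\Gamma(\alpha)},\qquad z=(3\alpha^2n)^{1/3}. \]
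\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{shadow}, the projection of a unit cube has volume $1$. Changing the density therefore changes $P_d(n,M)$ and $w_n(\beta)$ by at most the $L^1$ distance between the two densities. For the convergence in (a), and for (b), we may thus assume that $f$ is as in Lemma \ref{cubes}.

If $d$ has offset $\beta$, then $B_a\to[\beta-1,\beta]^n$ uniformly over $a/M$ in the support of $f$. The function $F_p(B)$ is continuous in the endpoints of $B$, uniformly in $p$: for nested boxes its increment is at most that of $\vol(\Pi_pB)$ in \eqref{shadow}. So the first sum in Lemma \ref{cubes} is, up to $o(1)$, a Riemann sum for $1-w_n(\beta)$.

Let $C=[-\frac12,\frac12]^n$. The sets $Q$ and $\Pi_pC$ are convex and symmetric about the origin, and
\[ \Pi_p([\beta-1,\beta]^n)=\Pi_pC+(\beta-\tfrac12)\,\Pi_p(1,\dots,1). \]
Theorem \ref{anderson} shows that $F_p([\beta-1,\beta]^n)$ is a nonincreasing function of $|\beta-\frac12|$ for each $p$. For strictness, let $\beta\ne\frac12$. The maximum of $|(\Pi_py)_i|$ on $[\beta-1,\beta]^n$ is
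\[ |\beta-\tfrac12|\,|np_i-1|+\tfrac12+\tfrac12(n-2)p_i. \]
Consider the nonempty open set of $p$ whose largest coordinate is less than, and sufficiently close to, $1/(n-2)$. There $F_p(C)=1$, while $F_p([\beta-1,\beta]^n)<1$. This proves (a).

For (b), each $C_a$ is a translate of $C$, so Theorem \ref{anderson} gives $\Phi(a,C_a)\le\Phi(a,C)$. By Lemma \ref{cubes},
\[ P_d(n,M)\ge w_n(\tfrac12)+c_M-c_{M-1}-o(1). \]
Averaging over $M$ proves the inequality, since $c_M$ is bounded. Part (a) gives equality for Webster's method.

For (c), use Webster's method. With $n$ fixed and $M\to\infty$, we have $b\to0$ and $\sigma^2\to\frac1{12}$. Choose $M(n)\ge n^2$ so large that $|b|$, $|\sigma^2-\frac1{12}|$, and $|P_d(n,M(n))-w_n(\frac12)|$ are all at most $e^{-n}$. Then apply Corollary \ref{plateau}.
\end{proof}

\section{Discussion of Results}
For $n=3$ the formulas agree with the tables of Wunder and Cutrone (2025). With uniform shares, $M=3$, and $d(0)=0$, Corollary \ref{uniform} gives
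\[ 1-P_d(3,3)=\frac23\Big(\int_1^{3/2}(3y-3)\,dy+\int_{3/2}^2(3-y)\,dy\Big)=\frac23, \]
matching their violation probability of $\frac13$. Theorem \ref{optimal}(a) also accounts for the trends they observed. Since $w_3(\frac12)=0$, the Dean and Huntington-Hill probabilities tend to zero. The Adams and Jefferson probabilities, which they report as $0.08210$ and $0.07686$ at $M=100$, have a common limit. It is Janson's value for Jefferson's method, $3\log2-2\approx0.0794$.

With many states, methods with the same offset separate. For uniform shares and $M=\lceil n\log n\rceil$, Webster's method satisfies quota with probability tending to $1$, while each of the other four violates it with probability tending to $1$.

The order of limits in Theorem \ref{optimal} matters. Change Webster's divisor function only by setting $d(0)=\frac{11}{24}$. The new method is centered, and for uniform shares
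\[ m(t)=m_W(t)+e^{-11/(24t)}-e^{-1/(2t)}=t-\frac{23}{1152\,t^2}+O(t^{-3}). \]
At $M=\lceil n\sqrt{\log n}\,\rceil$ this gives $1/(2b)\sim\frac{576}{23}\log n$. By Corollary \ref{simple}, the new method satisfies quota with probability tending to $1$. At the same house size, Webster's method violates quota with probability tending to $1$.

\section{Conclusion and Next Steps}
The three-state theory of quota violations extends to any number of states. For centered methods and symmetric Dirichlet shares, a single Gaussian integral gives the probability of a violation throughout the range $n\to\infty$, $M/n\to\infty$. It yields both the thresholds in the house size and the asymptotic value of the least long-run violation probability among divisor methods.

Three questions remain open here. When $d(s)-s$ does not converge, we have proved Webster's optimality only after averaging over $M$, and we do not know whether $\liminf_MP_d(n,M)\ge w_n(\frac12)$ always holds. Our limit theorems have no explicit error terms, which would be needed to apply them with fifty states. Finally, the last example suggests determining the slowest growth of $M/n$ for which some divisor method satisfies quota with probability tending to $1$.

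\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.
\item Balinski, M. L. and H. P. Young (2001). \emph{Fair Representation: Meeting the Ideal of One Man, One Vote}. 2nd ed. Brookings Institution Press.
\item Drton, M. and U. Schwingenschl\"ogl (2004). Surface volumes of rounding polytopes. \emph{Linear Algebra and Its Applications} 378, 71--91.
\item Happacher, M. and F. Pukelsheim (1996). Rounding probabilities: unbiased multipliers. \emph{Statistics \& Decisions} 14, 373--382.
\item Heinrich, L., F. Pukelsheim, and U. Schwingenschl\"ogl (2004). Sainte-Lagu\"e's chi-square divergence for the rounding of probabilities and its convergence to a stable law. \emph{Statistics \& Decisions} 22, 43--59.
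\item Heinrich, L., F. Pukelsheim, and U. Schwingenschl\"ogl (2005). On stationary multiplier methods for the rounding of probabilities and the limiting law of the Sainte-Lagu\"e divergence. \emph{Statistics \& Decisions} 23, 117--129.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Janson, S. (2014). Asymptotic bias of some election methods. \emph{Annals of Operations Research} 215, 89--136. arXiv:1110.6369.
\item Wunder, T. C. and J. W. Cutrone (2025). Quantifying the Balinski-Young theorem: structure and probability of quota violations in divisor methods for three states. arXiv:2505.09100.
\item Wunder, T. C. and J. W. Cutrone (2026). Probability of quota violations in divisor apportionment methods with nonzero allocations. arXiv:2605.06556.
\end{list}

\end{document}
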